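\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}[section]
\newcommand{\g}{\mathbf{g}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Identifying the Common Factor in Deep Generalized CCA Without Invertible Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep generalized canonical correlation analysis looks for a latent random vector shared by several views. The identifiability theorem of Karakasis and Sidiropoulos requires that every view determine this vector exactly, and that the conditional mean of the views be an invertible function of it. We remove both requirements. Our basic assumption is that, after any one view is dropped, the others determine the common factor up to countably many candidates. We show that identifiability then reduces to a question about countable mixtures of product measures, and we answer that question under each of three nondegeneracy conditions. For views whose conditional laws distinguish the latent values, this gives exact thresholds. If every view leaves at most $\ell$ candidates, $2\ell$ views are necessary and sufficient under arbitrary measurable mixing. If the mixing is piecewise analytic, the common factor has dimension at most $F$, and at most $\omega$ conditional laws of a view can overlap, the threshold is $\max\{F+1,2\omega\}$. The results cover models in which any $F$ views are mutually independent.
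\end{abstract}

\begin{IEEEkeywords}
Generalized Canonical Correlation Analysis, Identifiability, Conditional Independence, Non-invertible Mixing
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ensors} lose information. A phase is measured modulo a period, a magnitude hides a sign, and a camera records a projection of a scene. One reason for collecting several views of a phenomenon is that they can resolve each other's ambiguities. When the sensors are unknown, we need to know whether the joint distribution of the views is enough to do so.

Canonical Correlation Analysis (CCA) \cite{hotelling} and its deep and generalized versions \cite{andrew,benton} extract a common factor by making encodings of the views agree. Karakasis and Sidiropoulos \cite{KS} proved that agreement, combined with least-squares reconstruction, identifies the common factor when the private components are conditionally independent. Their theorem assumes that each view alone determines the factor, which excludes the ambiguities above. A recent tutorial lists the relaxation of the known identifiability conditions as an open problem \cite{tutorial}.

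In this work, we let each encoder return a list of candidates, and we reconstruct the views in distribution. Theorem~\ref{main} gives identifiability for measurable mixing functions, none of which need be invertible in the common factor. It uses no assumption on conditional means and no knowledge of the latent dimension, and it covers every model covered by \cite{KS}. Theorem~\ref{analytic} verifies its basic assumption for piecewise analytic models. Theorem~\ref{sharp} gives the exact number of views needed in three model classes.

\section{Background and Related Prior Work}
Let $\x=(\x^{(1)},\ldots,\x^{(K)})$ consist of $K\ge2$ views generated as
\begin{equation}\label{model}
\x^{(k)}=v_k(\g,\cc^{(k)})\in\R^{D_k},\qquad k\in[K].
\end{equation}
Here $\g\in\R^F$ is the common factor, the private vectors $\cc^{(k)}\in\R^{L_k}$ are conditionally independent given $\g$, and the functions $v_k$ are measurable and unknown.

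\subsection{Deep Generalized CCA}
The formulation of \cite{KS} is
\begin{equation}\label{old}
\begin{split}
\min_{\gh,\,f_k,\,w_k}\ &\sum_{k=1}^K\E\|w_k(\gh)-\x^{(k)}\|^2\\
\text{s.t. }\ &f_k(\x^{(k)})=\gh\ \text{ a.s.},\quad k\in[K],\\
&\E[\gh]=\mathbf 0,\quad \E[\gh\gh^T]=\mathbf I_F.
\end{split}
\end{equation}
Theorem 1 of \cite{KS} has three assumptions: (i) $\g$ is a function of each single view; (ii) some view is mean-dependent on $\g$; (iii) $\E[\x|\g]$ is an invertible function of $\g$. It concludes that every solution $\gh$ is an invertible function of $\g$.

Going beyond these assumptions requires changing \eqref{old}. Without (i), its constraints can be infeasible (Section~\ref{wrapped}). Without (ii) and (iii), its objective can be uninformative. For instance, let $g$ be uniform on $(1,2)$ and let $x^{(k)}=\pm g$ with independent fair signs. Then every standardized function of $g$ is optimal.

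\subsection{Identifiability Under Invertible Mixing}
Shared factors are identified for smooth invertible mixing in \cite{lyu,kugelgen,daunhawer}. In \cite{yao,benhamza}, each view may depend on only some latent coordinates, but it is injective in those. The recent results of \cite{han,vo} also assume invertibility. The idea closest to our basic assumption is due to Wentworth and Lorell \cite{natural}. They observed that a variable which can be computed from all but any one of the observations is determined by every variable that makes the observations conditionally independent. This corresponds to lists of length one below.

\subsection{Identifiability Under Non-invertible Mixing}
Existing results for non-invertible observations use other kinds of structure. These include independent sources with componentwise corruption \cite{gresele}, Gaussian mixture priors with piecewise affine maps \cite{kivva}, and posteriors in a finite-dimensional exponential family \cite{sahani}. The approach of \cite{hu} works with bounded densities, injective integral operators and a known normalization. We make none of these assumptions. On the other hand, our theorems do not cover a continuous factor observed through full-dimensional additive noise in every view.

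\subsection{Finite Mixtures of Product Measures}
If $\g$ takes $\ell$ values in total, identifiability is a problem of tensor decomposition \cite{kruskal,SB,allman,LP}. Then $2\ell-1$ views that distinguish the values suffice, and this number is sharp \cite{tahmasebi,VS}. These bounds grow with the number of latent values and do not apply to a continuous factor. We replace that number by the number of values that can be confused with one another.

\section{Proposed Framework}
We first state the assumptions, then the formulation and its guarantee, and finally the thresholds on the number of views.

\subsection{Assumptions on the Generative Model}
All functions are Borel. Conditions on latent values, including invertibility, need only hold outside a set of values of probability zero. For a group of views $S\subseteq[K]$, write $\x^{(S)}$ for these views and
\[
\mu_a^S=\bigotimes_{k\in S}\mu_a^k
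\]
for their conditional law given $\g=a$. We abbreviate $[K]\setminus\{k\}$ by $-k$, and $\mu_a^{[K]}$ by $\mu_a$.

A view or group $S$ \emph{distinguishes} $a$ and $a'$ if $\mu_a^S\ne\mu_{a'}^S$. It \emph{separates} them if these laws are mutually singular. Its \emph{overlap number} is the supremum of those $n$ for which some nonzero measure is absolutely continuous with respect to each of $\mu^S_{a_1},\ldots,\mu^S_{a_n}$, for some distinct $a_1,\ldots,a_n$. Thus overlap number one means that $S$ separates any two values.

The group \emph{leaves at most $\ell$ candidates} if there are functions $u_i$ with $\g\in\{u_1(\x^{(S)}),\ldots,u_\ell(\x^{(S)})\}$ a.s. Its overlap number is then at most $\ell$. Indeed, almost everywhere for a measure as in the definition, the list contains all of $a_1,\ldots,a_n$.

Our basic assumption is the following.
\begin{itemize}
\item[(A)] For every $k$ there are functions $u_{k,i}$ such that $\g\in\{u_{k,i}(\x^{(-k)}):i\in\mathbb N\}$ a.s.
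\end{itemize}
By the Lusin--Novikov theorem \cite{kechris}, (A) holds if two of the maps $v_k$ are countable-to-one, for example locally invertible. It can also hold when every view leaves a continuum of candidates. We combine (A) with any \emph{one} of three conditions.
\begin{itemize}
\item[(B)] Any two latent values are separated by at least two views, which may depend on the values.
\item[(C)] A nonempty group $S$ has overlap number at most $\omega$, and any two latent values are distinguished by at least $2\omega-1$ views outside $S$.
\item[(D)] The views are partitioned into nonempty groups $S_1,S_2,S_3$. The group $S_1$ has finite overlap number and distinguishes any two values. Each of the families $(\mu_a^{S_2})_a$ and $(\mu_a^{S_3})_a$ is linearly independent.
\end{itemize}
Linear independence refers to finite linear combinations only.

\subsection{Proposed Formulation}
Fix any $\hat F\ge1$. Let $\gh\in\R^{\hat F}$ be jointly distributed with $(\g,\x)$; it may be a randomized function of the views. Let $n_1,\ldots,n_K$ be uniform on $(0,1)$, independent of each other and of all other variables, and put $\hat\x^{(k)}=w_k(\gh,n_k)$. Writing $\chi$ for characteristic functions and $\mathbf t$ for a standard Gaussian vector, we consider
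\begin{equation}\label{new}
\begin{split}
\min_{\gh,\,f_{k,i},\,w_k}\ &\E_{\mathbf t}\big|\chi_{(\gh,\x)}(\mathbf t)-\chi_{(\gh,\hat\x)}(\mathbf t)\big|^2\\
\text{s.t. }\ &\gh\in\{f_{k,i}(\x^{(-k)}):i\in\mathbb N\}\ \text{a.s.},\ k\in[K].
\end{split}
\end{equation}
The objective is a squared maximum mean discrepancy \cite{gretton}. Reconstruction in distribution has been used for autoencoders in \cite{shen}. As in \eqref{old}, no private component is encoded.

The objective vanishes exactly when $(\gh,\x)$ and $(\gh,\hat\x)$ have the same law. Since any conditional law can be simulated from a uniform variable, suitable decoders exist exactly when the views are conditionally independent given $\gh$. Under (A), the value zero is attained by the image of $\g$ under a Borel injection into $\R^{\hat F}$. Hence \emph{the solutions are the vectors $\gh$ that satisfy (A) and make the views conditionally independent}. In particular, any other model that satisfies (A) and has the same law of $\x$ yields a solution: draw its latent vector from its posterior given $\x$.

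For a solution, let $\nu_b^k$ be the law of $w_k(b,n_k)$. These laws play the role of the $\mu_a^k$ when (B)--(D) are applied to $\gh$. Call two values $b,b'$ \emph{linked} if at most one view separates them. Call a function \emph{link-invariant} if, outside some null set of values, it agrees on linked pairs. These notions depend on the solution alone. The following theorem is proved in the Appendix.

\begin{theorem}\label{main}
Let the model \eqref{model} satisfy (A), and consider any solution of \eqref{new}.
\begin{enumerate}
\item The conditional laws of $\gh$ given $\g$, and of $\g$ given $\gh$, are almost surely discrete.
\item Suppose that $\g$ satisfies (B). Then $\g$ is a function of $\x$, and $\g=\eta(\gh)$ a.s.\ for a link-invariant function $\eta$. Every link-invariant function of $\gh$ is a.s.\ a function of $\eta(\gh)$. If $\gh$ also satisfies (B), then $\gh=\gamma(\g)$ a.s.\ for an invertible $\gamma$.
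\item Suppose that $\g$ and $\gh$ both satisfy (C) with the same $S$ and $\omega$, or both satisfy (D) with the same partition. Then there is an invertible $\gamma$ such that
\begin{equation}\label{equiv}
(\gh,\x)\ \text{ and }\ (\gamma(\g),\x)\ \text{ have the same law.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{Remark}
Part 2 says that merging the linked values of an arbitrary solution recovers $\g$ up to an invertible map. The merging is needed, because $(\g,1\{\x^{(1)}\in E\})$ is a solution for every Borel set $E$. Also, if $\g$ is a function of $\x$, any two values must be separated by at least one view. Condition (B) asks for one more.
\end{Remark}

\begin{Remark}
Under (C) or (D), all the views together may fail to determine $\g$. Relation \eqref{equiv} identifies its prior and its posterior up to one relabeling. When $\g$ is a function of $\x$, it gives $\gh=\gamma(\g)$ a.s. The conditions on $\gh$ can be imposed in \eqref{new} as constraints on the decoders, and the minimum remains zero.
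\end{Remark}

The setting of \cite{KS} is contained in the simplest case.

\begin{corollary}
Suppose that $\g$ is a function of $\x^{(-k)}$ for every $k$, as it is under assumption (i) alone. Restrict \eqref{new} to lists of length one. Then every solution is an invertible function of $\g$.
\end{corollary}
\begin{proof}
The restricted minimum is still zero. For $a\ne a'$, the laws $\mu_a^{-k}$ and $\mu_{a'}^{-k}$ are carried by disjoint sets. Finite products are mutually singular only if some pair of factors is, so a view other than $k$ separates $a$ and $a'$. As $k$ is arbitrary, (B) holds. The same argument applies to $\gh$, and part 2 gives the claim.
\end{proof}

\subsection{The Number of Views}
Call the model \emph{piecewise analytic} if, for each $k$, the vector $(\g,\cc^{(k)})$ has a Lebesgue density and $v_k$ is real-analytic on an open set of probability one. The latter property holds for networks with ReLU or analytic activations. For such models, (A) follows from counting views. The proof is in the Appendix.

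\begin{theorem}\label{analytic}
Consider a piecewise analytic model with $K\ge F+1$. If every group of $K-F$ views has finite overlap number, then (A) holds. In particular, (A) and (B) hold if any two latent values are separated by at least $F+1$ views.
\end{theorem}

\begin{Remark}
Let $v_k(a,c)=(c,y_k(a,c))$, where $y_k$ is analytic on $\R^{F+L_k}$ and the functions $y_k(a,\cdot)$ are distinct. Distinct analytic functions agree only on a null set, so this view has overlap number one. Here $y_k$ may be scalar, however large $F$ is. Conditions (A)--(D) are also unchanged by any further injective transformation of each view.
\end{Remark}

Call a class of models \emph{identifiable} if any two members with the same law of $\x$ are related by \eqref{equiv}.

\begin{theorem}\label{sharp}
Fix integers $F,\ell,\omega\ge1$, and consider $K$-view models in which every view distinguishes any two latent values.
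\begin{enumerate}
\item The class with measurable mixing, in which every view leaves at most $\ell$ candidates, is identifiable if and only if $K\ge2\ell$.
\item The piecewise analytic class with common factor of dimension at most $F$, in which every view has overlap number at most $\omega$, is identifiable if and only if
\[
K\ge\max\{F+1,\,2\omega\}.
\]
\item The piecewise analytic class with common factor of dimension at most $F$, in which every view has finite overlap number and linearly independent conditional laws, is identifiable if and only if $K\ge\max\{F+1,3\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking marginals shows that the overlap number of a group is at most that of any of its views. Thus (A) holds by Theorem~\ref{analytic} in cases 2 and 3, and it is immediate in case 1. In cases 1 and 2, (C) holds with $S=\{1\}$. In case 3, (D) holds with $S_1=\{1\}$ and $S_2=\{2\}$. Theorem~\ref{main} proves sufficiency. The examples of the next section prove necessity.
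\end{proof}

\section{Examples and Lower Bounds}
\subsection{Wrapped Measurements}\label{wrapped}
Let $e_1,\ldots,e_F$ be the standard basis of $\R^F$ and let $e_{F+1}$ be its sum. For $k\in[F+1]$, define
\begin{align*}
r_k(c)&=e_k+\epsilon\,(c,c^2,\ldots,c^F)^T,\\
\x^{(k)}&=\big(c^{(k)},\ r_k(c^{(k)})^T\g \bmod 1\big)\in\R^2.
\end{align*}
The $c^{(k)}$ are uniform on $(0,1)$ and independent of each other and of $\g$. Fix $\epsilon>0$ so small that all matrices formed by $F$ of the vectors $r_k(c^{(k)})$ have singular values at least some fixed $s>0$. Give $\g$ an almost everywhere positive density with $\E e^{2\pi\mathrm i\xi^T\g}=0$ for $\|\xi\|\ge s$. Rescaled products of Fej\'er kernels provide infinitely many such densities.

For $a\ne a'$, the polynomial $r_k(c)^T(a-a')$ is nonconstant, so it is an integer for only finitely many $c\in(0,1)$. Hence every view separates any two values. In particular, its conditional laws are linearly independent. By Theorems~\ref{main} and~\ref{analytic}, the $F+1$ views identify $\g$ and determine its realization.

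Now keep any $F$ views. Conditionally on the $c^{(k)}$, the Fourier coefficient of their wrapped coordinates at a nonzero integer vector $(j_k)$ vanishes, because $\|\sum_kj_kr_k(c^{(k)})\|\ge s$. These views are therefore independent and uniform on the unit square, whichever density was chosen. Two different densities cannot be related by \eqref{equiv}: the map $\gamma$ would preserve conditional laws and so be the identity. This proves that $K\ge F+1$ is necessary in cases 2 and 3. It also shows that (B) alone, without (A), does not give identifiability for any fixed $K$.

Problem \eqref{old} is infeasible in this example, even with all $F+1$ views. For $F\ge2$ the views are pairwise independent, so encodings that agree are constant. For $F=1$, encodings that agree equal some $\phi(g)$, by Lemma~\ref{count}(b) below applied conditionally on $g$. For almost every $c$, the number $1/(1+\epsilon c)$ is then an almost-everywhere period of $\phi$. A subgroup of $\R$ containing a set of positive measure is $\R$, so $\phi$ is again constant.

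\subsection{Binary Measurements}
The Gauss quadrature rule on $[0,1]$ has $\ell$ interior nodes. The Lobatto rule has $\ell-1$ interior nodes and both endpoints. Both have positive weights and integrate all polynomials of degree at most $2\ell-1$ exactly \cite{davis}.

For either rule, denote the nodes by $\theta_j$ and draw an integer index $J$ according to the weights. Let $\mathbf s$ be uniform on $(0,1)^F$ and the $c^{(k)}$ uniform on $(0,1)$, all independent. Put
\[
\g=\mathbf s+Je_1,\qquad \x^{(k)}=\big(\mathbf s,\ 1\{c^{(k)}<\theta_J\}\big).
\]
Both models are piecewise analytic, and every view distinguishes any two latent values. Every view leaves at most $\ell$ candidates; for the Lobatto rule, the observed bit excludes one endpoint.

A given pattern of $K$ bits with $i$ ones has probability $\E[\theta_J^i(1-\theta_J)^{K-i}]$. The two models thus have the same law of $\x$ when $K\le2\ell-1$. They are not related by \eqref{equiv}, since only the Lobatto model has conditionally deterministic views with positive probability. This proves that $K\ge2\ell$ is necessary in case 1 and that $K\ge2\omega$ is necessary in case 2.

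Finally, compare the two-node Gauss rule with the nodes $0,2/3$ and weights $1/4,3/4$. Both have first moment $1/2$ and second moment $1/3$, and both give linearly independent conditional laws. The same construction shows that $K\ge3$ is necessary in case 3. This completes the proof of Theorem~\ref{sharp}.

\section{Conclusions}
The common factor of conditionally independent views can be identified when no view determines it and its conditional means are uninformative. Countable ambiguity reduces the problem to a discrete one, and the number of views needed is governed by the latent dimension and the overlap of the conditional laws. Like the theorem they extend, these results concern exact solutions at the population level. We have not addressed sample complexity or algorithms for \eqref{new}.

\appendix
\section*{Proof of Theorem \ref{main}}
\subsection*{Discrete conditional laws}
\begin{lemma}\label{count}
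Let $y_1,\ldots,y_K$ be independent random vectors, with $K\ge2$, and let $z$ be a random vector on the same space.
\begin{itemize}
\item[(a)] If $z\in\{u_{k,i}(y_{-k}):i\in\mathbb N\}$ a.s.\ for every $k$, then $z$ has a discrete law.
\item[(b)] If $z=u_k(y_{-k})$ a.s.\ for every $k$, then $z$ is a.s.\ constant.
\end{itemize}
\end{lemma}
\begin{proof}
The Loomis--Whitney inequality for product measures \cite{finner} states that, for events $E_k$ determined by $y_{-k}$,
\begin{equation}\label{LW}
\Prob(E_1\cap\cdots\cap E_K)\le\prod_k\Prob(E_k)^{1/(K-1)}.
\end{equation}
For (a), fix $i_1,\ldots,i_K$, and let $E$ be the event that $z=u_{k,i_k}(y_{-k})$ for all $k$. Let $\lambda$ be the sum of the laws of these $K$ encodings. By \eqref{LW}, every Borel set $A$ satisfies
\[
\Prob(E,\ z\in A)\le\lambda(A)^{1+1/(K-1)}.
\]
Let $T$ be the countable set of atoms of $\lambda$. Partition its complement into sets of $\lambda$-measure at most $\epsilon$. Summing over the partition gives $\Prob(E,\ z\notin T)\le K\epsilon^{1/(K-1)}$, so this probability is zero. Countably many events $E$ cover the space up to a null set, which proves (a).

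In case (b), \eqref{LW} gives $\Prob(z\in A)\le\Prob(z\in A)^{K/(K-1)}$. Every such probability is therefore zero or one.
\end{proof}

Given $\g$, the views are independent and $\gh$ satisfies the constraints of \eqref{new}. Given $\gh$, the views are independent and $\g$ satisfies (A). Applying Lemma~\ref{count}(a) under these conditional laws proves part 1.

\subsection*{Reduction to countable mixtures}
Let $Z$ be the disjoint union of the value spaces of $\g$ and $\gh$. We write $a$ for points of the first and $b$ for points of the second. Let $m$ be the average of the two latent laws on $Z$. Let $p(a,\cdot)$ be the law of $\gh$ given $\g=a$, and $p(b,\cdot)$ the law of $\g$ given $\gh=b$. The measure $m(dz)p(z,dz')$ is symmetric, so $p$ is a reversible Markov kernel with stationary law $m$. Write $p(z,z')$ for the mass of the point $z'$, and $\rho_{ab}$ for the law of $\x$ given $(\g,\gh)=(a,b)$.

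The next proof uses Kolmogorov's cycle criterion \cite{kelly}. Its weights are an instance of the Radon--Nikodym cocycle of a countable equivalence relation \cite{FM}.

\begin{lemma}\label{blocks}
Every Borel subset of $Z$ of full measure contains a Borel set $Z_0$ of full measure with the following properties.
\begin{itemize}
\item[(a)] For $z\in Z_0$, the law $p(z,\cdot)$ is discrete and carried by $Z_0$, and $p(z,z')>0$ implies $p(z',z)>0$. On $Z_0$,
\begin{equation}\label{tower}
\mu_a=\sum_bp(a,b)\rho_{ab},\qquad \nu_b=\sum_ap(b,a)\rho_{ab}.
\end{equation}
\item[(b)] Join $z,z'\in Z_0$ when $p(z,z')>0$, and call the connected components \emph{blocks}. Each block is countable and has weights $h_z>0$ such that $h_zp(z,z')=h_{z'}p(z',z)$. With sums over the block,
\begin{equation}\label{mix}
\sum_ah_a\mu_a=\sum_bh_b\nu_b.
\end{equation}
\end{itemize}
The measures in \eqref{mix} may have infinite mass.
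\end{lemma}
\begin{proof}
By part 1, $p(z,\cdot)$ is discrete for almost every $z$. Hence $p(z,z')>0$ for almost every pair under $m(dz)p(z,dz')$, and by symmetry so is $p(z',z)$. For almost every $z$, the latter then holds at every atom $z'$ of $p(z,\cdot)$. The identities \eqref{tower} hold almost everywhere by iterated conditioning.

The law of a stationary path $(z_0,\ldots,z_n)$ is invariant under reversal. Restrict this law to the event $z_n=z_0$, on which reversal fixes $z_0$. By uniqueness of disintegration, the restricted law of the path started at $z_0$ is invariant under reversal for almost every $z_0$. Evaluating it at single paths gives
\begin{equation}\label{cycle}
\prod_{i=1}^np(z_{i-1},z_i)=\prod_{i=1}^np(z_i,z_{i-1})
\end{equation}
for all $n$ and all closed paths starting at such a point.

Choose a Borel set $Z_1$ of full measure, inside the prescribed set, on which all these statements hold. Put
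\[
Z_0=\{z:p^n(z,Z_1)=1\text{ for all }n\ge0\}.
\]
By stationarity, $Z_0$ has full measure. It is closed under transitions of positive probability, which proves (a). Each vertex has countably many neighbors, so the blocks are countable.

Fix a point $z_0$ of a block. Along a path from $z_0$ to $z$, define
\[
h_z=\prod_i\frac{p(z_{i-1},z_i)}{p(z_i,z_{i-1})}.
\]
By \eqref{cycle}, this does not depend on the path, and the balance relation follows. By \eqref{tower}, both sides of \eqref{mix} equal $\sum_{a,b}h_ap(a,b)\rho_{ab}$.
\end{proof}

We choose $Z_0$ so that the assumed conditions on latent values hold throughout it. Within a block, choose for each $k$ a probability measure $\sigma^k$ that dominates the countably many laws $\mu_a^k$ and $\nu_b^k$. Let $A_a^k$ and $B_b^k$ be the sets where their densities are positive. Products of these measures and sets are indexed by groups, as for $\mu$. Two laws of view $k$ in the block are mutually singular exactly when their positivity sets are disjoint up to a $\sigma^k$-null set.

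\subsection*{Proof of part 2}
Fix a block and a point $b$ in it. By \eqref{mix}, $\nu_b$-almost every $x$ lies in some $A_a$. By (B), for each $k$ the sets $A_a^{-k}$ are pairwise disjoint up to null sets. The index $a$ is thus almost surely unique and is a function of $x^{(-k)}$, for every $k$. Since $\nu_b$ is a product measure, Lemma~\ref{count}(b) shows that this index is a constant $\eta(b)$. Consequently,
\begin{equation}\label{ac}
\nu_b^k\ll\mu_{\eta(b)}^k\qquad\text{for all }k.
\end{equation}
If $p(b,a)>0$, then \eqref{tower} and \eqref{ac} show that $\rho_{ab}$ is absolutely continuous with respect to both $\mu_a$ and $\mu_{\eta(b)}$. By (B), $a=\eta(b)$. Thus $p(b,\cdot)$ is the point mass at $\eta(b)$. It follows that $\eta$ is Borel and $\g=\eta(\gh)$ a.s. Each block consists of one point $a$ and the fiber $\eta^{-1}(a)$ in $Z_0$.

By (B) and \eqref{ac}, values in different fibers are not linked. Hence $\eta$ is link-invariant.

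We next show that each fiber is connected by links. By \eqref{tower}, $\mu_a$ is a convex combination, with positive coefficients, of the $\nu_b$ with $\eta(b)=a$. Thus the sets $B_b$ cover $\mu_a$-almost every point, and each has positive $\mu_a$-measure. If $b$ and $b'$ lie in different link components, at least two views separate them. Then $B_b^{-k}$ and $B_{b'}^{-k}$ are disjoint up to a null set, for every $k$. The component of an index $b$ with $x\in B_b$ is therefore almost surely a function of each $x^{(-k)}$. By Lemma~\ref{count}(b) it is constant under $\mu_a$, so there is only one component.

Let $\phi$ be link-invariant, and choose $Z_0$ to avoid its exceptional set. Then $\phi$ is constant on each fiber. The law of $\phi(\gh)$ given $\g$ is thus a point mass, so $\phi(\gh)$ is a function of $\g$. If $\gh$ satisfies (B), distinct values are never linked. The fibers are then singletons, and $\gamma=\eta^{-1}$ is the required map. It is Borel because $p(a,\cdot)$ is the point mass at $\gamma(a)$.

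Finally, take $\hat F=F$ and let $\gh$ be a conditionally independent copy of $\g$ given $\x$. This is a solution with $\nu_b=\mu_b$. Now \eqref{ac} and (B) force $\eta(b)=b$, so the two copies agree a.s. Hence $\g$ is a function of $\x$.

\subsection*{Proof of part 3}
The next lemma is a special case of a bound of Lovitz and Petrov \cite[Cor.~21]{LP}. We include a proof by entrywise products, in the spirit of \cite{GS}.

\begin{lemma}\label{circuit}
Let $\beta_i=\beta_i^1\otimes\cdots\otimes\beta_i^N$, $i\in[n]$, be a minimal linearly dependent family of product probability measures. There are at most $n-2$ indices $j$ for which $\beta_1^j,\ldots,\beta_n^j$ are not all equal.
\end{lemma}
\begin{proof}
The vector $r\in\R^n$ of coefficients in the dependence is unique up to scale and has no zero entry. Let $W_j$ be the span of the vectors $(\prod_{k\le j}\beta_i^k(E_k))_{i\in[n]}$, over all Borel sets $E_k$. Then $W_0\subseteq\cdots\subseteq W_N=r^\perp$ and $\dim W_0=1$.

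Suppose that $W_j=W_{j-1}$, and let $u=(\beta_i^j(E))_i$ for a Borel set $E$. Entrywise multiplication by $u$ preserves $W_j$, and hence preserves $W_N$. The entrywise product of $u$ and $r$ is therefore proportional to $r$, so $u$ is constant. Thus the dimension increases at every index whose factors are not all equal. It can increase at most $n-2$ times.
\end{proof}

We claim that each block has a bijection $\gamma$ from its points $a$ to its points $b$ such that
\begin{equation}\label{match}
\nu_{\gamma(a)}=\mu_a,\qquad h_{\gamma(a)}=h_a.
\end{equation}
Under (D), put $S=S_1$. In both cases, let $T=[K]\setminus S$ and
\[
\alpha_a=h_a\frac{d\mu_a^S}{d\sigma^S},\qquad \hat\alpha_b=h_b\frac{d\nu_b^S}{d\sigma^S}.
\]
If $n$ of the sets $A_a^S$ intersect in positive measure, restricting $\sigma^S$ to the intersection shows that the overlap number is at least $n$. By countability, the number of positive $\alpha_a(y)$ is therefore at most the overlap number for almost every $y$. The same holds for the $\hat\alpha_b(y)$. Passing to densities in \eqref{mix} and using Fubini's theorem gives
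\begin{equation}\label{slice}
\sum_a\alpha_a(y)\mu_a^T=\sum_b\hat\alpha_b(y)\nu_b^T
\end{equation}
for $\sigma^S$-almost every $y$, with finitely many nonzero terms.

\emph{Under (C).} Each side of \eqref{slice} involves at most $\omega$ measures, which are distinct. Suppose that the two sides do not consist of the same measures with the same coefficients. Then the distinct measures involved contain a minimal dependent family of size $n$, with $3\le n\le2\omega$. Two of its members come from the same side. They differ in at least $2\omega-1>n-2$ factors, contradicting Lemma~\ref{circuit}.

Every $\alpha_a$ and $\hat\alpha_b$ is positive on a set of positive measure. Hence $\nu^T_{\gamma(a)}=\mu_a^T$ defines a bijection $\gamma$, independent of $y$, and $\hat\alpha_{\gamma(a)}=\alpha_a$ almost everywhere. Integration gives equal weights, and normalization then gives equal laws on $S$. This is \eqref{match}.

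\emph{Under (D).} We adapt Jennrich's argument \cite{harshman}. Fix $a$. Choose a linear functional $\Lambda$ on signed measures that equals one at $\mu_a^{S_2}$ and zero at the other $\mu_{a'}^{S_2}$ of the block. The sums in \eqref{slice} are finite, so it is an identity of algebraic tensors and $\Lambda$ need not be continuous. Applying $\Lambda$ gives
\[
\alpha_a(y)\mu_a^{S_3}=\sum_b\hat\alpha_b(y)\Lambda(\nu_b^{S_2})\,\nu_b^{S_3}.
\]
A point $y$ with $\alpha_a(y)>0$ yields a finite expansion $\mu_a^{S_3}=\sum_br_b\nu_b^{S_3}$. By linear independence,
\begin{equation}\label{prop}
r_b\,\alpha_a=\Lambda(\nu_b^{S_2})\,\hat\alpha_b\quad\text{almost everywhere.}
\end{equation}
If $r_b\ne0$, this implies $\nu_b^{S_1}=\mu_a^{S_1}$. As $S_1$ distinguishes values, exactly one $r_b$ is nonzero. Call its index $\gamma(a)$. Comparing total masses gives $r_{\gamma(a)}=1$, so $\nu_{\gamma(a)}^{S_3}=\mu_a^{S_3}$.

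The index $\gamma(a)$ is characterized by its law on $S_1$. Exchanging $S_2$ and $S_3$ therefore gives $\nu_{\gamma(a)}^{S_2}=\mu_a^{S_2}$, and \eqref{prop} becomes $\alpha_a=\hat\alpha_{\gamma(a)}$. Exchanging the two models shows that $\gamma$ is bijective. This proves \eqref{match}.

\emph{Assembling the blocks.} In both cases, $a\mapsto\mu_a$ and $b\mapsto\nu_b$ are injective on $Z_0$. The union of the blockwise bijections thus has the Borel graph $\{(a,b)\in Z_0^2:\mu_a=\nu_b\}$. Hence $\gamma$ and its inverse are Borel \cite{kechris}.

It remains to show that $\gamma$ maps the law of $\g$ to the law of $\gh$. The balance relation also holds for $p^n$, so \eqref{match} gives
\[
p^n(a,\gamma(a))=p^n(\gamma(a),a).
\]
Let $A$ be a Borel set of points $a\in Z_0$ on which this quantity is positive for a fixed $n$. Integrate the function
\[
(z,z')\mapsto\frac{1\{z\in A,\ z'=\gamma(z)\}}{p^n(z,z')},
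\]
taken to be zero where the indicator vanishes, against the symmetric measure $m(dz)p^n(z,dz')$. The result is $m(A)$. With the arguments of the function exchanged, the result is $m(\gamma(A))$. So $m(A)=m(\gamma(A))$.

Every $a$ has such an $n$, because $a$ and $\gamma(a)$ lie in one block. Partitioning by the least $n$ extends the equality to all Borel sets of points $a\in Z_0$. Together with $\nu_{\gamma(a)}=\mu_a$, this proves \eqref{equiv}. \qed

\section*{Proof of Theorem \ref{analytic}}
We use the fact that a nonzero analytic function on a connected open set has a Lebesgue-null zero set. In particular, an analytic matrix function has locally constant rank outside a closed null set, and its pseudoinverse is analytic there.

Let $q_k(c|a)$ be the conditional density of $\cc^{(k)}$. Choose an open set $\Omega_k$ of probability one on which $v_k$ is analytic and $\partial_cv_k$ has locally constant rank. On $\Omega_k$, put
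\[
M_k=\big(I-\partial_cv_k(\partial_cv_k)^\dagger\big)\partial_av_k,\qquad N_k=\ker M_k.
\]
The matrix $M_k$ is analytic. The space $N_k\subseteq\R^F$ consists of the changes of $a$ that a change of $c$ can cancel to first order. Fix a Borel set $G$ of latent values, of probability one, on which the overlap assumption holds. We also require, for $a\in G$, that $\mu_a^k$ be the image of $q_k(c|a)\,dc$ and that $(a,\cc^{(k)})\in\Omega_k$ a.s.\ given $\g=a$.

\emph{Step 1: every direction is seen by $F+1$ views.} Say that view $k$ \emph{sees} $\delta$ at $a$ if $\Prob(\delta\in N_k\,|\,\g=a)=0$. We claim that, for almost every $a$, every $\delta\ne0$ is seen by at least $F+1$ views.

Suppose not. Cover each $\Omega_k$ by countably many products of open balls $U_k\times B_k$ with closure in $\Omega_k$. If view $k$ does not see $\delta$ at $a\in G$, then for one of these products with $a\in U_k$, the function $M_k(a,\cdot)\delta$ vanishes on a subset of $B_k$ of positive conditional probability. By analyticity, it vanishes on all of $B_k$.

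By countability, we can therefore fix a group $J$ of $K-F$ views, and one product for each $k\in J$, with the following property. Put $U=\bigcap_{k\in J}U_k$, $B=\prod_{k\in J}B_k$, $q_J=\prod_{k\in J}q_k$, and
\[
Q(a)=\sum_{k\in J}\int_{B_k}M_k(a,c)^TM_k(a,c)\,dc.
\]
Then the set $E$ of those $a\in G\cap U$ with $\det Q(a)=0$ and $\int_Bq_J(c|a)\,dc>0$ has positive Lebesgue measure.

The matrix $Q$ is analytic on the convex set $U$, so $\det Q\equiv0$. Choose a density point of $E$ near which $Q$ has constant rank, and a nonzero vector $e$ in the kernel at that point. Let $\delta(a)$ be the orthogonal projection of $e$ onto $\ker Q(a)$. On a small ball $U'$ about the point, $\delta$ is analytic and $e^T\delta(a)>0$. For $k\in J$, we have $M_k(a,c)\delta(a)=0$ on $U'\times B_k$.

Consider the following system on $U'\times B$:
\[
\dot a=\delta(a),\qquad \dot c^{(k)}=-(\partial_cv_k)^\dagger\,\partial_av_k\,\delta(a),\quad k\in J.
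\]
Along its solutions, the derivative of $v_k$ is $M_k\delta=0$. Its local flow thus preserves $v_J=(v_k)_{k\in J}$. The flow has the form $\Phi_t(a,c)=(\phi_t(a),\psi_t(a,c))$, where $\psi_t(a,\cdot)$ is a diffeomorphism onto its image. The points $\phi_t(a)$ are distinct for distinct $t$, since $e^T\phi_t(a)$ increases strictly.

Choose a compact set $T\subseteq(E\cap U')\times B$ of positive measure on which $q_J>0$. As $t\to0$, the sets $\Phi_{-t}(T)$ lie in neighborhoods shrinking to $T$, and their measures tend to that of $T$. Hence, for any $n$ and all small $t>0$, the set $\bigcap_{i=0}^n\Phi_{-it}(T)$ has positive measure. By Fubini's theorem, its section $C$ at some $a$ has positive measure.

Let $\tau$ be the image of Lebesgue measure on $C$ under $v_J(a,\cdot)$, and put $a_i=\phi_{it}(a)\in G$. For $c\in C$ and $0\le i\le n$,
\[
v_J(a,c)=v_J(a_i,\psi_{it}(a,c)),\qquad q_J(\psi_{it}(a,c)|a_i)>0.
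\]
Since diffeomorphisms preserve null sets, $\tau\ll\mu_{a_i}^J$ for every $i$. The $n+1$ values $a_i$ are distinct and $n$ is arbitrary. This contradicts the finite overlap number of $J$.

\emph{Step 2: $K-1$ views leave no direction unseen.} Fix $k$, and condition on a value $a$ for which Step 1 holds. For $I\subseteq[K]$, let $N_I=\bigcap_{i\in I}N_i$, with $N_\emptyset=\R^F$. When $N_I\ne\{0\}$, let $\delta_I$ be the first nonzero column of the orthogonal projector onto $N_I$.

For $j\notin I$, the space $N_j$ is independent of $N_I$. Therefore, almost surely and for all such pairs $(I,j)$, we have $\delta_I\notin N_j$ whenever view $j$ sees $\delta_I$. If $|I|\le F-1$ and $N_I\ne\{0\}$, Step 1 supplies such a view outside $I\cup\{k\}$. Adding it to $I$ lowers $\dim N_I$. Starting from the empty set, we reach dimension zero in at most $F$ steps. Hence $N_{-k}=\{0\}$ a.s.

\emph{Step 3: construction of the lists.} Regard $V=(v_j)_{j\ne k}$ as a function of $(a,c^{(-k)})$, and let $P(a,c^{(-k)})=a$. By Step 2, $\ker DV\subseteq\ker DP$ a.s., so $DV$ and $D(V,P)$ have equal rank a.s. The vector $(\g,\cc^{(-k)})$ has a density. Thus the open set on which $V$ is analytic and these ranks are locally constant and equal has probability one.

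By the constant rank theorem, each point of this set has a neighborhood with coordinates in which $V$ is a projection of a box. The derivative of $P$ vanishes along its fibers, so $P=u\circ V$ on that neighborhood for a Borel function $u$. Countably many neighborhoods cover the set, and their functions $u$ form the list required by (A).

Finally, if any two values are separated by $F+1$ views, every group of $K-F$ views contains a view that separates them. Such groups have overlap number one. Condition (B) holds because $F+1\ge2$. \qed

\begin{thebibliography}{99}
\bibitem{hotelling} H. Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol. 28, 1936.
\bibitem{andrew} G. Andrew, R. Arora, J. Bilmes, and K. Livescu, ``Deep canonical correlation analysis,'' ICML, 2013.
\bibitem{benton} A. Benton \emph{et al.}, ``Deep generalized canonical correlation analysis,'' arXiv:1702.02519, 2017.
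\bibitem{KS} P. A. Karakasis and N. D. Sidiropoulos, ``Revisiting deep generalized canonical correlation analysis,'' arXiv:2312.13455, 2023.
\bibitem{tutorial} P. A. Karakasis and W. Saad, ``From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning,'' arXiv:2610.28978, 2026.
\bibitem{lyu} Q. Lyu, X. Fu, W. Wang, and S. Lu, ``Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective,'' ICLR, 2022.
\bibitem{kugelgen} J. von K\"ugelgen \emph{et al.}, ``Self-supervised learning with data augmentations provably isolates content from style,'' NeurIPS, 2021.
\bibitem{daunhawer} I. Daunhawer \emph{et al.}, ``Identifiability results for multimodal contrastive learning,'' ICLR, 2023.
\bibitem{yao} D. Yao \emph{et al.}, ``Multi-view causal representation learning with partial observability,'' ICLR, 2024.
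\bibitem{benhamza} M. Benhamza, M. Clausel, and M. Tami, ``Identifiable multimodal causal representation learning under partial latent sharing,'' arXiv:2605.19135, 2026.
\bibitem{han} Z. Han, S. Matthes, and H. Shen, ``Provable subspace identification of nonlinear multi-view CCA,'' arXiv:2602.23785, 2026.
\bibitem{vo} H. Vo, M. Mart\'inez-Garc\'ia, J. Fischer, and I. Valera, ``Aligned, yet distinct: Shared-private factorization of multimodal representations with formal guarantees,'' arXiv:2611.36054, 2026.
\bibitem{natural} J. Wentworth and D. Lorell, ``Natural latents: The math,'' AI Alignment Forum, 2023.
\bibitem{gresele} L. Gresele \emph{et al.}, ``The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA,'' UAI, 2019.
\bibitem{kivva} B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam, ``Identifiability of deep generative models without auxiliary information,'' NeurIPS, 2022.
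\bibitem{sahani} M. Sahani, ``Sufficient conditions for the identifiability of exponential-family recognition-parametrised models,'' arXiv:2612.49199, 2026.
\bibitem{hu} Y. Hu and S. M. Schennach, ``Instrumental variable treatment of nonclassical measurement error models,'' \emph{Econometrica}, vol. 76, 2008.
\bibitem{kruskal} J. B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol. 18, 1977.
\bibitem{SB} N. D. Sidiropoulos and R. Bro, ``On the uniqueness of multilinear decomposition of $N$-way arrays,'' \emph{J. Chemometrics}, vol. 14, 2000.
\bibitem{allman} E. S. Allman, C. Matias, and J. A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{LP} B. Lovitz and F. Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' arXiv:2103.15633, 2021.
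\bibitem{tahmasebi} B. Tahmasebi, S. A. Motahari, and M. A. Maddah-Ali, ``On the identifiability of finite mixtures of finite product measures,'' arXiv:1807.05444, 2018.
\bibitem{VS} R. A. Vandermeulen and C. D. Scott, ``On the identifiability of mixture models from grouped samples,'' arXiv:1502.06644, 2015.
\bibitem{kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{gretton} A. Gretton \emph{et al.}, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{shen} X. Shen and N. Meinshausen, ``Distributional principal autoencoders,'' arXiv:2404.13649, 2024.
\bibitem{davis} P. J. Davis and P. Rabinowitz, \emph{Methods of Numerical Integration}, 2nd ed. Academic Press, 1984.
\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\bibitem{kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
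\bibitem{FM} J. Feldman and C. C. Moore, ``Ergodic equivalence relations, cohomology, and von Neumann algebras. I,'' \emph{Trans. Amer. Math. Soc.}, vol. 234, 1977.
\bibitem{GS} S. L. Gordon and L. J. Schulman, ``Hadamard extensions and the identification of mixtures of product distributions,'' arXiv:2101.11688, 2021.
\bibitem{harshman} R. A. Harshman, ``Foundations of the PARAFAC procedure,'' \emph{UCLA Working Papers in Phonetics}, vol. 16, 1970.
\end{thebibliography}
\end{document}
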